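# A SHARP BOUND ON THE DEGREE VARIANCE IN ATTRACTIVE EXPONENTIAL RANDOM GRAPH MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much the degrees can vary in an attractive Exponential Random Graph Model, meaning a strictly positive law on graphs which is invariant under relabeling and satisfies the FKG lattice condition. Suppose that the mean edge density has a limit in $(0,1)$, and that the variance of the number of edges and the expected sample variance of the degrees are asymptotically $\lambda<\infty$ and $v$ times their Erdős–Rényi values. It is shown that $1\le v\le 2\lambda/(1+\lambda)$. The two star model attains the upper bound throughout its uniqueness region, and at density $1/2$ every permitted pair $(\lambda,v)$ occurs. With no assumption on the number of edges, the sample variance of the degrees is at most $2n\hat p(1-\hat p)+o_P(n)$, where $\hat p$ is the observed density. The constant 2 is optimal.

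## 1. Introduction

The two star Exponential Random Graph Model (ERGM) resembles a mixture of Erdős–Rényi graphs in the cut metric [CD]. Mukherjee [Mu] showed that its two parameters can nevertheless be estimated from one graph, because the interaction inflates the sample variance of the degrees (see also [MX]).

The formulas of [Mu] have a notable feature. The inflation factor is always below 2, and as it approaches 2 the rescaled variance of the number of edges diverges. One might hope to obtain more variable degrees, or a more stable number of edges, from a better choice of positive interactions. This paper proves that for dense graphs no such choice exists.

### 1.1. Definition of attractive models

Let $\mathcal X_n$ be the set of simple graphs on $[n]$, with edge indicators $x_{ij}\in\{0,1\}$. A law $\mathbb P(x)\propto e^{H(x)}$ is called *attractive* if $H:\mathcal X_n\to\mathbb R$ is invariant under relabeling of the vertices and
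$$H(x\vee y)+H(x\wedge y)\ge H(x)+H(y)\qquad\text{for all }x,y.\tag{1.1}$$
Denote the set of these laws by $\mathcal A_n$.

For example, $H$ may be any multiple of the number of edges plus a nonnegative combination of subgraph counts, sums $\sum_i f(d_i)$ of a convex function of the degrees, and the number of components. The subgraphs, functions and coefficients may depend on $n$ arbitrarily.

The closest earlier results concern a fixed list of subgraphs $G_j$ with fixed coefficients, nonnegative except for that of the edge. In the noncritical single phase regime, Winstein [W, Theorems 1.1 and 1.3], building on [FLSZ], proves central limit theorems for the number of edges and for a degree. His variance inflation factors are given by
$$\frac1\lambda=1-2\sum_j w_je_j(e_j-1),\qquad \frac1v=1-\sum_jw_j\sum_{u\in G_j}\deg(u)(\deg(u)-1).$$
Here $G_j$ has $e_j\ge2$ edges and the weights $w_j\ge0$ are explicit. Since $\sum_u\deg(u)(\deg(u)-1)\le e_j(e_j-1)$, the inequality $v\le2\lambda/(1+\lambda)$ can be read off for those models. For general members of $\mathcal A_n$ no such formulas are available.

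Degeneracy of fitted ERGMs is discussed in [H]. The difficulty of producing heterogeneous degrees with two star terms is studied by methods of statistical physics in [AC] and [MGGS].

### 1.2. Main results of this paper

Theorem 2.1 proves the inequality for every dense sequence of attractive models whose number of edges has variance $O(n^2)$. Theorem 2.2 shows that the two star model is extremal. Theorem 2.3 proves the bound with constant 2, up to an additive error, uniformly over $\mathcal A_n$. It therefore covers critical points and phase coexistence. Corollary 2.4 turns this into a lower bound on degeneracy.

Section 2 states the results. Section 3 deduces them from three lemmas. Section 4 proves the main lemma by a branching argument. Two supporting estimates are proved in the appendix.

## 2. Definitions and statement of results

Let $M$ be the number of edges, $N=\binom n2$, and let $d_1,\dots,d_n$ be the degrees. The statistics of [Mu] are
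$$S_1:=\frac{2M}{N}-1,\qquad S_2:=\frac4{(n-1)^2}\sum_{i=1}^n(d_i-\bar d)^2 .$$

**Definition 2.1.** A sequence $\mathbb P_n\in\mathcal A_n$, indexed by an infinite set of integers, *has limits* $(m,\tau_1,\tau_2)\in\mathbb R^3$ if
$$\mathbb ES_1\to m,\qquad \operatorname{Var}\big((n-1)S_1\big)\to\tau_1,\qquad \mathbb ES_2\to\tau_2 .$$

Erdős–Rényi graphs have $\tau_1=2(1-m^2)$ and $\tau_2=1-m^2$.

**Theorem 2.1.** *Suppose $\mathbb P_n\in\mathcal A_n$ has limits $(m,\tau_1,\tau_2)$ with $|m|<1$. Then $S_2\to\tau_2$ in $L^1$, and*
$$\tau_2\ge1-m^2,\qquad \frac1{\tau_2}\ \ge\ \frac1{\tau_1}+\frac1{2(1-m^2)}.\tag{2.1}$$

With $y_{ij}=2x_{ij}-1$ and $k_i=\sum_{j\ne i}y_{ij}$, the two star model has Hamiltonian
$$\theta_1\sum_{i<j}y_{ij}+\frac{\theta_2}{2(n-1)}\sum_ik_i^2,\qquad\theta_2>0 .$$
Its uniqueness region is $\Theta_1=\{\theta_1\neq0\}\cup\{\theta_1=0,\ \theta_2<1/2\}$. There $m$ denotes the root of $m=\tanh(2\theta_2m+\theta_1)$ with the sign of $\theta_1$.

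**Theorem 2.2.** *(a) For $\theta\in\Theta_1$ the two star model has limits $(m,\tau_1,\tau_2)$, where*
$$\tau_1=\frac{2(1-m^2)}{1-2\theta_2(1-m^2)},\qquad\tau_2=\frac{1-m^2}{1-\theta_2(1-m^2)}$$
*are the constants of [Mu]. They give equality in the second inequality of (2.1).*

*(b) For $m=0$, every pair $(\tau_1,\tau_2)\in(0,\infty)^2$ satisfying (2.1) is attained by a sequence of attractive models.*

**Theorem 2.3.** *As $n\to\infty$,*
$$\epsilon_n:=\sup_{\mathbb P\in\mathcal A_n}\mathbb E\big[S_2-2(1-S_1^2)\big]_+\to0,\qquad\qquad \sup_{\mathbb P\in\mathcal A_n}\mathbb ES_2\to2 .$$

**Corollary 2.4.** *Suppose that the expected numbers of edges and two stars under $\mathbb P\in\mathcal A_n$ equal those of a graph $x^0$. Then*
$$n\operatorname{Var}(S_1)\ \ge\ S_2(x^0)-2\big(1-S_1(x^0)^2\big)-\epsilon_n .$$

*Proof.* Both $S_1$ and $S_2+nS_1^2=(n-1)^{-2}\sum_ik_i^2$ are affine functions of the two counts. Hence $n\operatorname{Var}(S_1)=S_2(x^0)-\mathbb ES_2$. By Jensen's inequality, $\mathbb ES_2\le2(1-S_1(x^0)^2)+\epsilon_n$. ∎

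**Remark 2.1.** A maximum likelihood fit matches these two counts whenever they are among the sufficient statistics of a full exponential family. Suppose that $S_2(x^0)$ exceeds $2(1-S_1(x^0)^2)$ by a fixed amount. Then, whatever other statistics are included, either the fitted model is not attractive or $\operatorname{Var}M$ is at least of order $n^3$. The Erdős–Rényi order is $n^2$.

**Remark 2.2.** Positive association cannot replace (1.1). Given i.i.d. uniform signs $u_i$, draw edges independently with probabilities $\frac12+A(u_i+u_j)/\sqrt n$. This law is associated and invariant under relabeling, but $\tau_2=1+4A^2$ can be arbitrarily large.

**Remark 2.3.** The error in Theorem 2.3 is additive, so no sharp constant is claimed for sparse graphs.

## 3. Correlation inequalities and proofs of the theorems

### 3.1. Standard facts

The following hold for any strictly positive law on a finite cube satisfying the lattice condition.

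- **(F1)** Its marginals, and its conditional laws given some coordinates, satisfy the lattice condition. Increasing functions have nonnegative covariance. Conditional laws increase stochastically with the values conditioned on. See [KR] and [GG, Theorem 2.7].
- **(F2)** For increasing $f,g$ and a set $S$ of coordinates, (F1) shows that both terms on the right of the following identity are nonnegative:
$$\operatorname{Cov}(f,g)=\mathbb E\operatorname{Cov}(f,g|x_S)+\operatorname{Cov}\big(\mathbb E(f|x_S),\mathbb E(g|x_S)\big).$$
- **(F3)** (Newman [N].) If $\tilde f\pm f$ and $\tilde g\pm g$ are increasing, then $|\operatorname{Cov}(f,g)|\le\operatorname{Cov}(\tilde f,\tilde g)$.
- **(F4)** (Graham and Grimmett [GG, Theorem 2.10].) If there are $K$ coordinates and $A$ is an increasing event, then for some coordinate $e$ and an absolute constant $c>0$,
$$\mathbb P(A|x_e=1)-\mathbb P(A|x_e=0)\ge c\min\{\mathbb P(A),1-\mathbb P(A)\}\frac{\log K}K .$$

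For $\mathbb P\in\mathcal A_n$ put
$$p=\mathbb Ex_{12},\quad\sigma=p(1-p),\quad c_1=\operatorname{Cov}(x_{12},x_{13}),\quad c_0=\operatorname{Cov}(x_{12},x_{34}),$$
$$s=\sigma-c_0=\mathbb Ex_{12}(1-x_{34}),\qquad\rho=c_1-c_0=\mathbb Ex_{12}(x_{13}-x_{34}).$$
By (F1), $c_0,c_1\ge0$. Expanding squares gives
$$\operatorname{Var}M=N\Big[\sigma+2(n-2)c_1+\tbinom{n-2}2c_0\Big],\tag{3.1}$$
$$\mathbb E\Big(\sum_{l\in I}(x_{1l}-x_{2l})\Big)^2=2|I|\big[s+(|I|-2)\rho\big]\qquad(I\subset[n]\setminus\{1,2\}).\tag{3.2}$$
The statistic $S_2$ is $2/(n-1)$ times the average of $(d_i-d_j)^2$ over pairs $i<j$. Therefore
$$\mathbb ES_2=\frac{4(n-2)}{n-1}\big[s+(n-4)\rho\big].\tag{3.3}$$

### 3.2. Conditioning on a subgraph

Revealing some coordinates in order to weaken the remaining correlations is a familiar device (see [Mo]). Here an induced subgraph is revealed, which preserves the symmetry of the rest.

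Let $n\ge6$, $2\le u\le n-4$ and $V=[n-u]$. Let $F$ be the graph induced on $V^c$. Given $F$, the graph on $V$ has a law in $\mathcal A_{n-u}$. Write $p_F,\sigma_F,c_1^F,c_0^F$ for its parameters.

**Lemma 3.1.** *Every $\mathbb P\in\mathcal A_n$ satisfies*
$$\text{(a) } c_1^2\le\sigma c_0,\qquad\text{(b) }(n-4)\rho\le5s,\qquad\text{(c) }\mathbb Ec_0^F\le11/u^2 .$$

*Proof.* For (a), apply (F2) to $x_{13}$ and $x_{24}$, conditioning on $x_{12}$.

Put $e=\mathbb Ec_0^F$, and let $\hat p_F$ be the edge density of $F$. Then
$$e\le\mathbb E(x_{12}-\hat p_F)(x_{34}-\hat p_F)=\frac{s+2(u-2)\rho}{\binom u2}.\tag{3.4}$$
Since $s$ and $\rho$ are linear in the law, $\mathbb Ec_1^F=\rho+e$ and $\mathbb E\sigma_F=s+e$. Part (a) for the conditional law and Cauchy–Schwarz give $(\rho+e)^2\le(s+e)e$. Equivalently, $\rho^2\le(s-2\rho)e$.

Take $u=n-4$ and $t=u\rho/s$. If $t\ge1/2$, then $0\le s-2\rho\le s(u-1)/u$, so (3.4) yields $t^2\le2+4t$. This proves (b). Part (c) follows from (3.4), (b) and $s\le1/4$. ∎

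### 3.3. The two key lemmas

In this subsection the hypotheses of Theorem 2.1 are in force. Then $p$ stays away from 0 and 1. By (3.1) and (3.3),
$$c_0=O(n^{-2}),\qquad \frac{nc_1}\sigma\to\alpha:=\frac{\tau_2}{1-m^2}-1\ge0,\qquad\frac{\operatorname{Var}M}{N\sigma}\to\lambda:=\frac{\tau_1}{2(1-m^2)}\ge1.\tag{3.5}$$
By (F3), any fixed number of edges are independent up to an error $O(1/n)$. The second inequality of (2.1) is equivalent to
$$\alpha<1,\qquad\lambda\ge\frac{1+\alpha}{1-\alpha}.\tag{3.6}$$

Put $\xi_i=d_i/(n-1)$. The next lemma improves Chebyshev's bound from $O(1/n)$ to $o(1/n)$. It is proved in the appendix.

**Lemma 3.2.** *For every $\eta>0$, $\ n\,\mathbb P(|\xi_1-p|>\eta)\to0$.*

The idea behind (3.6) is that forcing an edge to be present adds about $\alpha$ edges at each endpoint. Each of these adds about $\alpha$ edges at its other endpoint, and so on. The following definition allows this to be proved by induction.

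For fixed $k\ge1$ let $\omega$ denote the indicators of all pairs meeting $[k]$, and set $\Phi_k(\omega)=\mathbb E(M|\omega)$. A *step* $\omega\to\omega'$ adds one edge, and $\nabla$ denotes the increment of a function along a step. By (F1), $\nabla\Phi_k\ge1$.

**Definition 3.1.** For $b>0$, the pair $(k,b)$ is *admissible* if there are $\delta>0$ and functions $g=g_n\ge0$ of $\omega$ with $\mathbb Eg\to0$ such that, for all large $n$:

1. $g$ is invariant under permutations of $[n]\setminus[k]$;
2. $|\nabla g|\le\nabla\Phi_k/n$ along every step;
3. $\nabla\Phi_k\ge b$ along every step $\omega\to\omega'$ which has $g(\omega)\le\delta$ and adds an edge $\{k,j\}$ with $j>k$.

**Lemma 3.3.** *If $(k+1,b)$ is admissible and $0<b'<1+\alpha b$, then $(k,b')$ is admissible.*

This is proved in section 4.

### 3.4. Proofs of the theorems

**Proof of Theorem 2.1.** Every pair $(k,1)$ is admissible, with $g=0$. Repeated use of Lemma 3.3 shows that $(1,b)$ is admissible whenever $0<b<\sum_{i\ge0}\alpha^i$. Fix such a $b$, with its $g$ and $\delta$.

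Both $g$ and $\Phi_1$ are functions of $d_1$. Call a value $d$ good if $g(d)\le\delta/2$. If $d$ is good, then for every $d'$,
$$|\Phi_1(d')-\Phi_1(d)|\ge\min\{b|d'-d|,\ \delta n/2\}.$$
Indeed, if the left side is below $\delta n/2$, condition 2 gives $g\le\delta$ between $d$ and $d'$, so condition 3 applies to each step between them.

Let $d,d'$ be independent copies of $d_1$, whose variance is $n\sigma(1+\alpha)+o(n)$. The event that neither is good contributes at most $4\mathbb P(g>\delta/2)\operatorname{Var}d_1=o(n)$ to $\mathbb E(d-d')^2$. By Lemma 3.2, the event $b|d-d'|>\delta n/2$ also contributes $o(n)$. Hence
$$\frac2n\operatorname{Var}M=\operatorname{Cov}(d_1,M)=\tfrac12\mathbb E\,|d-d'|\,|\Phi_1(d)-\Phi_1(d')|\ge b\operatorname{Var}d_1-o(n).$$
Thus $\lambda\ge b(1+\alpha)$ for every such $b$. Since $\lambda$ is finite, this proves (3.6). Together with $\alpha\ge0$, it gives (2.1).

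For the convergence of $S_2$, let $Y=\sum_i\min\{(d_i-\mathbb Ed_i)^2,\eta^2n^2\}$. One edge changes $Y$ by at most $4\eta n$, so (F3) gives $\operatorname{Var}Y\le16\eta^2n^2\operatorname{Var}M$. Lemma 3.2 and $n\operatorname{Var}\bar d=O(n)$ give $\mathbb E|Y-\sum_i(d_i-\bar d)^2|=o(n^2)$. So $\limsup\mathbb E|S_2-\mathbb ES_2|\le C\eta$ for every $\eta>0$. ∎

**Proof of Theorem 2.2.** (a) By [Mu, Theorems 2.1 and 2.2], $(n-1)(S_1-m)$ converges in law to a normal variable of variance $\tau_1$, and $S_2\to\tau_2$ in probability. The appendix shows that
$$\mathbb E\big[(n-1)(S_1-m)\big]^4=O(1).\tag{3.7}$$
This gives the first two limits in Definition 2.1. The sequence $\mathbb ES_2$ is bounded by (3.3) and Lemma 3.1(b). By the $L^1$ convergence in Theorem 2.1, each of its limit points equals $\tau_2$. Finally, both sides of the second inequality in (2.1) equal $(1-m^2)^{-1}-\theta_2$.

(b) By (3.1), $\lambda=1+2\alpha+\chi$, where $\chi=\lim n^2c_0/(2\sigma)$. The second condition of (3.6) reads $\chi\ge2\alpha^2/(1-\alpha)$. By part (a), two star models with $\theta_1=0$ realize equality for every value $\alpha_0\in(0,1)$ of $\alpha$.

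Given $0<\alpha\le\alpha_0<1$, take this model on $\lceil n\alpha_0/\alpha\rceil$ vertices and restrict it to $[n]$. The restriction is attractive by (F1), and has the same $c_0$ and $c_1$. Its limiting parameters are therefore $\alpha$ and $\chi=2\alpha^2/(1-\alpha_0)$. As $\alpha_0$ ranges over $[\alpha,1)$, all permitted values of $\chi$ occur. The case $\alpha=0$ follows by a diagonal argument. ∎

**Proof of Theorem 2.3.** Put $Z=[S_2-2(1-S_1^2)]_+\le S_2$. The first claim is that, for each fixed $L\ge1$,
$$\sup\{\mathbb EZ:\ \mathbb P\in\mathcal A_n,\ n^2c_0\le L\}\to0.\tag{3.8}$$
Such laws satisfy $nc_1\le\sqrt{\sigma L}$ by Lemma 3.1(a). By (3.1) and (3.3), any sequence of them has a subsequence with limits $(m,\tau_1,\tau_2)$. If $|m|=1$, then $\mathbb ES_2\le4(\sigma+nc_1)\to0$. If $|m|<1$, then Theorem 2.1 gives $\mathbb EZ\to0$. This proves (3.8).

Now take any $\mathbb P\in\mathcal A_n$, fix $\epsilon\in(0,1/2)$, and condition on $F$ with $u=\lfloor\epsilon n\rfloor$. A superscript $V$ marks a statistic of the graph on $V$. Put $Y=n^2c_0^F$. By Lemma 3.1 and (3.3),
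$$\mathbb EY\le C/\epsilon^2,\qquad\mathbb E(S_2^V|F)\le1+2\sqrt Y .$$
Applying (3.8) on $\{Y\le L\}$ gives $\mathbb EZ^V\le o(1)+C/(\epsilon^2\sqrt L)$. Since $L$ is arbitrary, $\mathbb EZ^V\to0$ uniformly in $\mathbb P$.

By Lemma 3.1(b), the expression (3.2) is at most $C|I|$. Splitting $d_i-d_j$ into the contributions of $V$ and $V^c$ and using Cauchy–Schwarz gives
$$\mathbb E\big|(d_i-d_j)^2-(d_i^V-d_j^V)^2\big|\le C\sqrt\epsilon\,n\qquad(i,j\in V).$$
Only an $O(\epsilon)$ fraction of pairs meet $V^c$, and the normalizations of $S_2$ and $S_2^V$ differ by a factor $1+O(\epsilon)$. Hence $\mathbb E|S_2-S_2^V|\le C\sqrt\epsilon$. Also $|S_1-S_1^V|\le C\epsilon$. So $\limsup\epsilon_n\le C\sqrt\epsilon$ for every $\epsilon$, which proves $\epsilon_n\to0$.

In particular $\sup_{\mathbb P}\mathbb ES_2\le2+o(1)$. For the lower bound use Theorem 2.2(a) with $\theta_1=0$ and $\theta_2\uparrow1/2$. ∎

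## 4. The branching argument

Assume the hypotheses of Theorem 2.1, and fix $k$. For $j>k$, call $a_j=(x_{1j},\dots,x_{kj})$ the *type* of $j$, and let $D_j$ be the number of neighbors of $j$ outside $[k]$. For $a\in\{0,1\}^k$ with $|a|$ ones, put
$$\pi_a=p^{|a|}(1-p)^{k-|a|},\qquad h(a)=(n-k-1)p+\alpha(|a|-kp).$$

### 4.1. Two preliminary lemmas

**Lemma 4.1.** *For $j>k$, $\ \mathbb E\,|\mathbb E(D_j|\omega)-h(a_j)|\to0$.*

*Proof.* Let $Y_i=x_{ij}-p$. By exchangeability, the mean of a product of $t\ge3$ distinct $Y_i$ equals the mean of the product of their averages over $t$ disjoint blocks of size $\lfloor(n-1)/t\rfloor$. Each block average is within $O(n^{-1/2})$ of $\xi_j-p$ in $L^3$, and is at most 1 in absolute value. By Hölder's inequality the mean is at most $4\mathbb E|\xi_j-p|^3+O(n^{-3/2})$ in absolute value. This is $o(1/n)$ by Lemma 3.2, since
$$\mathbb E|\xi_j-p|^3\le\eta\operatorname{Var}\xi_j+\mathbb P(|\xi_j-p|>\eta).$$

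Now expand
$$1\{a_j=a\}=\pi_a\prod_{i\le k}\big(1+(a(i)-p)Y_i/\sigma\big).$$
For $l>k$ with $l\ne j$, this gives $\mathbb E(Y_l|a_j=a)=c_1(|a|-kp)/\sigma+o(1/n)$. Summing over $l$,
$$\mathbb E(D_j|a_j=a)=h(a)+o(1).\tag{4.1}$$

Condition on $a_j=a$. Then $\phi=\mathbb E(D_j|\omega)$ is an increasing function of the $K\asymp n$ remaining coordinates of $\omega$. Both $\phi$ and the law are invariant under permutations of the vertices outside $[k]\cup\{j\}$. These permutations have at most $k+\binom k2$ orbits on the coordinates. For each coordinate $e$, $\operatorname{Var}(x_e|a_j=a)$ is bounded below, and by (F2),
$$\operatorname{Cov}(\phi,x_e|a_j=a)\le\frac{\operatorname{Cov}(D_j,x_e)}{\mathbb P(a_j=a)}\le C(c_1+nc_0)=O(1/n).$$

Apply (F4) to $\{\phi>t\}$, bound the largest influence by the sum over orbit representatives, and integrate over $t$. The result is
$$\mathbb E\big(|\phi-\operatorname{med}\phi|\ \big|\ a_j=a\big)=O(1/\log n),$$
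where the median is conditional. With (4.1) this proves the lemma. ∎

**Lemma 4.2.** *Let $\mu$ be a strictly positive law of $r\in\{0,1\}^W$ satisfying the lattice condition, and let $A\subset W$. Suppose that $U$ and $\Psi\pm\gamma$ are increasing, and that $\mu,U,\Psi,\gamma$ are invariant under permutations of $A$. Then for every function $f$ of $R=\sum_{l\in A}r_l$,*
$$|\operatorname{Cov}(U,f\gamma)-\mu(\gamma)\operatorname{Cov}(U,f)|\le6\|f\|_\infty\operatorname{Cov}(U,\Psi).$$

*Proof.* One may assume that $U$ and $\gamma$ are centered. Bars denote conditional expectations given $r_A$, which are functions of $R$. The quantity to be bounded is
$$\mathbb E[f\operatorname{Cov}(U,\gamma|r_A)]+\mathbb E[f\,\bar U\bar\gamma].$$
By (F3), the first term is at most $\|f\|_\infty\mathbb E\operatorname{Cov}(U,\Psi|r_A)$ in absolute value.

By (F1), $\bar U$ and $\bar\Psi\pm\bar\gamma$ increase with $R$. With independent copies $R',R''$ of $R$,
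$$\mathbb E|\bar U\bar\gamma|\le\mathbb E\,|\bar U(R)-\bar U(R')|\,|\bar\Psi(R)-\bar\Psi(R'')|.$$
The integrand is at most the product of the increments of $\bar U$ and $\bar\Psi$ between the smallest and largest of the three points. It is therefore at most the sum of such products over all three pairs, whose mean is $6\operatorname{Cov}(\bar U,\bar\Psi)$. Now apply (F2). ∎

### 4.2. Proof of Lemma 3.3

Let $g$ and $\delta$ witness that $(k+1,b)$ is admissible. Choose $\epsilon>0$ with $b'<1+\alpha b/(1+\epsilon)$, and put
$$\eta=\frac{\epsilon\delta}{14\cdot2^kb},\qquad t^-=\lceil(p-\eta)n\rceil,\qquad t^+=\lfloor(p+\eta)n\rfloor .$$

**Construction of the new function.** For $j>k$ let $g^{(j)}$ be $g$ evaluated after exchanging the labels $j$ and $k+1$. Let $n_a$ be the number of vertices of type $a$. Define
$$\beta_j(\omega)=\min\{1,|\mathbb E(D_j|\omega)-h(a_j)|\}+\mathbb E\big(\operatorname{dist}(D_j,[t^-,t^+])\,\big|\,\omega\big)+\mathbb E(g^{(j)}|\omega),$$
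$$G(\omega)=\frac1{7n}\Big[\sum_{j>k}\beta_j(\omega)+\sum_a|n_a-n\pi_a|\Big].$$
The function $G$ satisfies condition 1. The three terms of $\beta_j$ have vanishing means by Lemma 4.1, Lemma 3.2 and $\mathbb Eg\to0$ respectively. Asymptotic independence of $2k$ edges gives $\mathbb E|n_a-n\pi_a|=o(n)$. So $\mathbb EG\to0$.

For condition 2, note that along a step
$$\nabla\Phi_k=1+\tfrac12\sum_{j>k}\nabla\mathbb E(D_j|\omega),$$
with nonnegative summands, and that at most one vertex changes type. The terms of $7nG$ change as follows.

- The first terms of the $\beta_j$ change in total by at most $2\nabla\Phi_k$.
- So do the second terms, because $D_j\pm\operatorname{dist}(D_j,[t^-,t^+])$ are increasing.
- The third terms change in total by at most $\nabla\Phi_k$. Indeed $\Phi_{k+1}/n\pm g$ are increasing, and hence so are $\Phi_k/n\pm\mathbb E(g^{(j)}|\omega)$.
- The last sum changes by at most $2\le2\nabla\Phi_k$.

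This proves condition 2.

**Reduction of condition 3.** By symmetry it suffices to treat a step $\omega\to\omega'$ adding $\{k,k+1\}$. Suppose that $G(\omega)\le\delta'$ but $\nabla\Phi_k<b'$. For large $n$, condition 2 gives $G(\omega')\le2\delta'$.

If $\delta'$ is small, every type contains a fixed positive fraction of the vertices in both configurations. In a given configuration, $\beta_j$ depends only on the type of $j$. Hence
$$\beta_{k+1}(\omega),\ \beta_{k+1}(\omega')\le C\delta',\tag{4.2}$$
where $C$ depends only on $k$ and $m$.

Let $W=[n]\setminus[k+1]$ and $r=(x_{k+1,l})_{l\in W}$. Let $\mu^-$ and $\mu^+$ be the laws of $r$ given $\omega$ and $\omega'$ respectively. Put
$$U=\mu^+/\mu^-,\qquad\Phi(r)=\Phi_{k+1}(\omega,r),\qquad\gamma(r)=g(\omega,r).$$
The lattice condition shows that $U$ is increasing. Covariances below are under $\mu^-$, so $\operatorname{Cov}(U,f)=\mu^+(f)-\mu^-(f)$. Since $\Phi_{k+1}(\omega',r)\ge1+\Phi(r)$,
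$$\nabla\Phi_k\ge1+\Lambda,\qquad\Lambda:=\operatorname{Cov}(U,\Phi).\tag{4.3}$$

Couple $r^-\sim\mu^-$ and $r^+\sim\mu^+$ so that $r^-\le r^+$, and pass from $r^-$ to $r^+$ one coordinate at a time. Let $J[\,\cdot\,]$ denote the expected sum over the steps $r\to r'$ of this path. Then $J[\nabla f]=\operatorname{Cov}(U,f)$ for every $f$.

**Most steps lie in short windows.** Let $W_a\subset W$ be the vertices of type $a$. The laws $\mu^\pm$ and the functions $U,\Phi,\gamma$ are invariant under permutations of $W_a$. Put $R_a=\sum_{l\in W_a}r_l$ and $D=\sum_aR_a=D_{k+1}$.

Let $z_a$ be an integer median of $D-R_a$ under $\mu^-$. Then $\mu^-(D-R_a\le z_a)\ge\frac12$ and $\mu^+(D-R_a\ge z_a)\ge\frac12$. Positive correlation under $\mu^\pm$ gives
$$\mu^+\big[(R_a+z_a-t^+)_+\big]\le2\mu^+\big[(D-t^+)_+\big],\qquad\mu^-\big[(t^--z_a-R_a)_+\big]\le2\mu^-\big[(t^--D)_+\big].$$

Define
$$f_a=\min\{(R_a+z_a-t^-)_+,\ t^+-t^-\}\in[0,2\eta n].$$
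The sum of the two left sides above bounds the expected number of steps in $W_a$ with $\nabla f_a=0$. The expected total number of steps is $\mu^+(D)-\mu^-(D)$. Since $h(a_{k+1})$ increases by $\alpha$ from $\omega$ to $\omega'$, (4.2) yields, for small $\delta'$,
$$B:=\sum_aJ[\nabla f_a]\ge\alpha-C\delta'.\tag{4.4}$$

**Most of these steps have small $\gamma$.** Along a step, $\nabla(f_a\gamma)=\gamma(r)\nabla f_a+f_a(r')\nabla\gamma$ and $|\nabla\gamma|\le\nabla\Phi/n$. Lemma 4.2 with $\Psi=\Phi/n$ gives
$$J[\gamma(r)\nabla f_a]\le\operatorname{Cov}(U,f_a\gamma)+2\eta\Lambda\le\mu^-(\gamma)J[\nabla f_a]+14\eta\Lambda.\tag{4.5}$$
Here $\mu^-(\gamma)\le C\delta'$ by (4.2).

Every step has $\nabla\Phi\ge0$, and condition 3 for $(k+1,b)$ gives $\nabla\Phi\ge b$ when $\gamma(r)\le\delta$. Since $\sum_a\nabla f_a\in\{0,1\}$, every step satisfies
$$\nabla\Phi\ge b\big(1-\gamma(r)/\delta\big)\sum_a\nabla f_a .$$
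Applying $J$, (4.5) and the choice of $\eta$ gives $\Lambda\ge bB(1-C\delta'/\delta)-\epsilon\Lambda$. By (4.3) and (4.4), when $C\delta'<\delta$,
$$\nabla\Phi_k\ge1+\frac{b(\alpha-C\delta')(1-C\delta'/\delta)}{1+\epsilon}.$$
For sufficiently small $\delta'$, independent of $n$, the right side exceeds $b'$. This contradicts $\nabla\Phi_k<b'$. So $G$ and $\delta'$ witness that $(k,b')$ is admissible. ∎

## 5. Appendix

**Proof of Lemma 3.2.** Taking complements preserves the hypotheses, so it suffices to treat upper deviations. Suppose that $n\mathbb P(\xi_1>p+4\eta)\ge2\kappa>0$ along a subsequence. One may take $\eta$ so small that $p\pm\eta$ stay away from 0 and 1. A contradiction will come from two bounds on the probability that $k$ given vertices all have large degree.

Use $V$ and $F$ from section 3.2 with $u=\lfloor n/2\rfloor$. Let $\zeta_i$ be the fraction of the other vertices in the part containing $i$ (either $V$ or $V^c$) which are adjacent to $i$. Given $d_i$, the neighborhood of $i$ is uniform. So by [Ho], $\max_i|\zeta_i-\xi_i|\le\eta$ outside an event of exponentially small probability. For $i\in V$ put $H_i=\{\zeta_i>p+3\eta\}$.

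*Upper bound.* Let $B$ be the $F$-measurable event that at most $b$ vertices $i\in V^c$ have $\zeta_i>p+\eta$. Since $\operatorname{Var}\zeta_i=O(1/n)$, one has $\mathbb P(B^c)\le C/b$.

On $B\cap H_1\cap\dots\cap H_k$, apart from the exceptional event, the set $S=\{i:\xi_i>p+2\eta\}$ contains $[k]$ and has at most $b$ points in $V^c$. Given $|S|=j$, the set $S$ is uniform, and so contains $[k]$ with probability at most $(j/n)^k$. Given this as well, comparison with sampling with replacement [Ho, Theorem 4] bounds the mean of $2^{-|S\cap V^c|}$ by $(3/4)^{j-k}$. Since $j^k(3/4)^{j-k}\le(2k)^k$ for all $j$, it follows for fixed $k$ and large $n$ that
$$\mathbb P(B\cap H_1\cap\dots\cap H_k)\le2^{b+1}(2k/n)^k.\tag{5.1}$$

*Choice of $F$.* Note that $\mathbb Ec_0^F+\operatorname{Var}p_F=c_0=O(n^{-2})$. Let
$$Z=n\,\mathbb P(H_1|F)\,1\{|p_F-p|\le\eta\}.$$
Then $\mathbb EZ\ge2\kappa-o(1)$. Chebyshev's inequality and Lemma 3.1(a) give $Z\le C\big(1+n\sqrt{c_0^F}\big)$, so $\mathbb EZ^2=O(1)$. By the Paley–Zygmund inequality, $\mathbb P(Z\ge\kappa)\ge4\epsilon$ for some fixed $\epsilon>0$.

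Choose $b$ and $L$ so that $\mathbb P(B^c)\le\epsilon$ and $\mathbb P(n^2c_0^F>L)\le\epsilon$. By (5.1) and Markov's inequality, for large $n$ there is a value of $F$ whose conditional law $\mathbb Q$ on $V$ satisfies
$$|p_F-p|\le\eta,\qquad c_0^F\le\frac L{n^2},\qquad\frac\kappa n\le q:=\mathbb Q(H_1)\le\frac Cn,\qquad\mathbb Q\Big(\bigcap_{i\le k}H_i\Big)\le C_0\Big(\frac{2k}n\Big)^k.\tag{5.2}$$
The constant $C_0=2^{b+1}/\epsilon$ does not depend on $k$.

*Lower bound.* Under $\mathbb Q$ the number of edges $M^V$ has variance $O(n^2)$. The graph $y$ induced on $[k]$ has asymptotically independent Bernoulli$(p_F)$ edges.

By Cauchy–Schwarz, $\operatorname{Cov}_{\mathbb Q}(1_{H_i},M^V)=O(\sqrt n)$. By symmetry and (F1), $\operatorname{Cov}_{\mathbb Q}(1_{H_i},x_e)=O(n^{-3/2})$ for every pair $e$ not containing $i$. Let $y_i$ be the coordinates of $y$ at vertex $i$. Applying (F3) conditionally on $y_i$, and then (F2), gives
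$$\mathbb Q(H_i|y)=\mathbb Q(H_i|y_i)+O(n^{-3/2}).$$

Given $\zeta_i$, the vector $y_i$ is sampled without replacement from a population of density $\zeta_i$. Let $w_1,\dots,w_k$ be independent, each with the law of $\zeta_1-p_F$ under $\mathbb Q(\cdot|H_1)$. Thus $w_i\ge2\eta$. Bayes' formula gives
$$\mathbb Q(H_i|y)=q\Big[\mathbb E_w\prod_{l\le k,\ l\ne i}\Big(1+\frac{w_i(y_{il}-p_F)}{\sigma_F}\Big)+o(1)\Big].$$
The events $H_i$ are positively correlated given $y$. Multiplying over $i$ and averaging over $y$,
$$\mathbb Q\Big(\bigcap_{i\le k}H_i\Big)\ge q^k\Big[\mathbb E_w\prod_{i<l\le k}\Big(1+\frac{w_iw_l}{\sigma_F}\Big)+o(1)\Big]\ge\Big(\frac\kappa n\Big)^k\Big[(1+\eta^2)^{\binom k2}+o(1)\Big].$$
Comparison with (5.2) gives $\kappa^k(1+\eta^2)^{\binom k2}\le C_0(2k)^k$ for every $k$. This is false for large $k$. ∎

**Proof of (3.7).** The argument follows the exchangeable pairs method of [C] and the expansion in [Mu, Lemma 4.3]. Use the spins $y_e=2x_e-1$, and let $\hat y_e$ be the conditional mean of $y_e$ given the other spins:
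$$\hat y_{ij}=\tanh\Big(\theta_1+\theta_2\frac{k_i+k_j-2y_{ij}}{n-1}\Big).$$
Put $T=\sum_e(y_e-\hat y_e)$, and let $T_e$ be the value of $T$ with $y_e$ set to $-1$. Then $|T-T_e|\le C$, and $T_e$ does not depend on $y_e$. For $l=1,2$,
$$\mathbb ET^{2l}=\sum_e\mathbb E(y_e-\hat y_e)\big(T^{2l-1}-T_e^{2l-1}\big)\le CN\big(1+\mathbb ET^{2l-2}\big).$$
Hence $\|T\|_4=O(n)$.

Let $z_i=k_i/(n-1)-m$. For $\theta\in\Theta_1$, [Mu, Lemma 4.2] gives $\mathbb E(\phi_i-m)^8=O(n^{-4})$, where $\phi_i$ is $k_i/(n-1)$ plus independent centered Gaussian noise. By Jensen's inequality, $\mathbb Ez_i^8=O(n^{-4})$. Expanding $\tanh$ gives
$$T=\big[1-2\theta_2(1-m^2)\big]N(S_1-m)+O\Big(n+n\sum_iz_i^2\Big).$$
The remainder has $L^4$ norm $O(n)$, and the bracket is positive on $\Theta_1$. This proves (3.7). ∎
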